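# Tolerant Uniformity Testing of Unate Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Nadimpalli, Qiao and Rubinfeld proved that $\widetilde O(n^{3/2}/\varepsilon^2)$ samples distinguish the uniform distribution on $\{\pm1\}^n$ from every unate distribution that is $\varepsilon$-far from it. Their theorem requires an input that is exactly uniform or exactly unate. We let both hypotheses fail by $\eta$ in total variation distance, and determine the largest possible $\eta$ up to constant factors.

- **Tolerance with no extra samples:** $O(n^{3/2}/\varepsilon^2)$ samples suffice for $\eta=\Theta(\varepsilon\sqrt{\log n/n})$. This order is optimal even for testers that draw $n^{2-\delta}/\varepsilon^2$ samples, for any fixed $\delta>0$.
- **A second threshold:** $O(n^2/\varepsilon^2)$ samples suffice for $\eta=\Theta(\varepsilon\log n/\sqrt n)$. This order is optimal for testers that draw $\mathrm{poly}(n)/\varepsilon^2$ samples.

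For $\varepsilon\ge1/\mathrm{poly}(n)$, the tester runs in polynomial time up to tolerance $\varepsilon/n^{3/4}$. A lower bound for low-degree polynomials suggests that efficient testers need more samples beyond that point.

## 1 Introduction

A shape constraint can make uniformity testing on $\{\pm1\}^n$ exponentially cheaper. Rubinfeld and Servedio [RS09] showed that $\widetilde O(n/\varepsilon^2)$ samples suffice when the mass function is monotone. Lee, Nadimpalli, Qiao and Rubinfeld [LNQR26] recently treated *unate* distributions, which become monotone once an unknown set of coordinates is negated. Their main theorem [LNQR26, Theorem 2] gives a tester with $\widetilde O(n^{3/2}/\varepsilon^2)$ samples and running time $\widetilde O(n^{5/2}/\varepsilon^2)$. They also prove that $\Omega(n^{3/2}/\log^2n)$ samples are necessary.

The promise behind this theorem cannot be checked cheaply, since testing unateness from samples takes exponentially many of them. One would therefore like a tester that works when the promise holds only approximately, and that accepts nearly uniform inputs. Used as a black box, their theorem tolerates a perturbation of about $\varepsilon^2/n^{3/2}$, which is too small to affect even one sample. We show that the same number of samples tolerates a perturbation larger than $\varepsilon/\sqrt n$, and we locate the limit.

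### 1.1 Our Results

Let $\mathcal U$ be the uniform distribution on $\{\pm1\}^n$. Logarithms are natural, and $n$ is sufficiently large, independently of $\varepsilon$ and $\eta$.

**Definition 1.** An *$(\eta,\varepsilon)$-tester* receives i.i.d. samples from an arbitrary distribution $\mathcal D$ on $\{\pm1\}^n$. With probability at least $9/10$ it must

- accept if $d_{\rm TV}(\mathcal D,\mathcal U)\le\eta$;
- reject if $d_{\rm TV}(\mathcal D,\mathcal D_0)\le\eta$ for some unate $\mathcal D_0$ with $d_{\rm TV}(\mathcal D_0,\mathcal U)\ge\varepsilon$.

A *weak* $(\eta,\varepsilon)$-tester is promised that $\mathcal D$ is exactly unate, and need only distinguish $d_{\rm TV}(\mathcal D,\mathcal U)\le\eta$ from $d_{\rm TV}(\mathcal D,\mathcal U)\ge\varepsilon$.

The problem of [LNQR26] is the case $\eta=0$. A tester for one value of $\eta$ also works for all smaller values.

#### 1.1.1 A Tolerant Tester

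**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$ and $0<\eta\le c\,\varepsilon\log n/\sqrt n$, and put $t=c\,\varepsilon\log n/(\eta\sqrt n)$. Then there is an $(\eta,\varepsilon)$-tester that draws
$$O\!\left(\frac{n^{3/2}+n^2\big(\eta+e^{-t^2/4}\big)}{\varepsilon^2\log^2n}\right)$$
samples. In particular:

1. For $\eta\le\frac c2\,\varepsilon\sqrt{\log n/n}$, it draws $O\big(n^{3/2}/(\varepsilon^2\log^{3/2}n)\big)$ samples.
2. In the whole range of $\eta$, it draws $O\big(n^2/(\varepsilon^2\log^2n)\big)$ samples.

If $\eta\le\varepsilon/n$, it runs in time linear in the size of the sample. If $\eta\le\varepsilon/n^{3/4}$ and $\varepsilon\ge n^{-\log n}$, it runs in time at most quadratic in that size.

The linear-time case already implies the theorem of [LNQR26], including its running time. For $\eta>\varepsilon/n^{3/4}$ we claim only the sample bound.

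#### 1.1.2 The Limits of Tolerance

The tolerances in both items of Theorem 2 are optimal, even for weak testers.

**Theorem 3.** For every $\delta\in(0,1/2]$ there is $C_\delta$ such that the following holds for large $n$. If $\varepsilon\le1/5$ and $\eta\ge C_\delta\,\varepsilon\sqrt{\log n/n}$, then every weak $(\eta,\varepsilon)$-tester draws more than $n^{2-\delta}/\varepsilon^2$ samples.

**Theorem 4.** If $\varepsilon\le1/5$ and $4\varepsilon/\sqrt n\le\eta\le\varepsilon$, then every weak $(\eta,\varepsilon)$-tester draws $\Omega\big(2^{\eta\sqrt n/(2\varepsilon)}/\varepsilon^2\big)$ samples.

Theorems 2–4 immediately give the following.

**Corollary 5.** Fix $a\ge3/2$ and let $\varepsilon\le1/5$. For testers and for weak testers, the largest tolerance attainable with $n^a/\varepsilon^2$ samples is
$$\Theta_a\!\left(\varepsilon\sqrt{\frac{\log n}{n}}\right)\ \text{ if }a<2,\qquad\qquad\Theta_a\!\left(\frac{\varepsilon\log n}{\sqrt n}\right)\ \text{ if }a\ge2.$$

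**Remark 6.** The first threshold is caused by the hidden orientation. If the orientation is known, run Step 1 of Algorithm 1 and then estimate the expectation in Lemma 8 directly. This gives tolerance $\Omega(\varepsilon\log n/\sqrt n)$ with $\widetilde O(n/\varepsilon^2)$ samples.

### 1.2 Main Ideas

**Upper Bound.** A unate distribution that is $\varepsilon$-far from uniform can have all its coordinate biases of order $\varepsilon\log n/n$. Moving that much mass from $\mathcal U$ to a single vertex creates equally large biases. So a tolerant tester needs a statistic other than the mean vector $\mu$.

We show that a *bounded* function of the correctly oriented Hamming weight still detects the distribution, with advantage $\alpha=\Theta(\varepsilon\log n/\sqrt n)$. Estimating this statistic for all orientations would cost about $n/\alpha^2$ samples, which is too many.

Instead, we split each linear form as $v\cdot x=\phi(v\cdot x)+\tau(v\cdot x)$, where $\phi$ is a bounded part and $\tau$ is a tail part. The tail part is rarely large under $\mathcal U$, so it is cheap to estimate in all directions at once. If $\mathcal D$ is close to $\mathcal U$, the bounded part has expectation near zero. The tail averages are then nearly linear in $v$, with slope $\mu$.

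The tester fits a slope $u$ to the tail averages and then tests whether $\mu$ is close to $u$. This last step is a mean test, which costs about $\sqrt n/\alpha^2$ samples. In the far case, the bounded part separates $\mu$ from every slope that fits.

**Lower Bounds.** We start from the mixtures of subcubes in [RS09], randomly oriented as in [LNQR26]. Such a mixture is far from uniform, but its samples look like those of a slightly biased symmetric distribution. This gives Theorem 4.

For Theorem 3 we add small monotone components to both hypotheses until their first $O(1/\delta)$ Fourier levels agree. With $n^{2-\delta}/\varepsilon^2$ samples, both hypotheses may be easy to tell apart from $\mathcal U$, so we compare them with each other. The posterior on the orientation stays so spread out that the higher Fourier levels average to almost zero.

### 1.3 Related Work

The closest work is [LNQR26], which builds on [RS09, ACS10]. We do not address its results on subcube conditioning. Tolerant testing was introduced in [PRR06]. Mean testing on the cube was studied in [CCKLW21], and the two-batch statistic we use appears in [DKP23].

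Robust mean testing for Gaussians was studied in [DKS17, Nar22, CHLLN23]. With signal $\varepsilon/\sqrt n$, the bounds of [CHLLN23] predict our exponents $1/2$ and $3/4$. Those bounds assume Gaussian inliers and hold up to logarithmic factors, and the oblivious adversary there cannot selectively remove mass. Our efficient implementation uses a condition on pairwise inner products from this line of work, and Proposition 12 is an analogue of the low-degree bound in [CHLLN23]. Moment matching along a hidden direction is from [DKS17]. A jump from testing cost to learning cost, like the one in Corollary 5, occurs for Gaussian mean testing under truncation [CGWY25].

O'Donnell and Wimmer [OW13] proved that every monotone Boolean function has correlation $\Omega(\log n/\sqrt n)$ with a constant, a dictator or majority, matching a bound of [BBL98]. Lemma 8 is a version for unbounded densities, with linear dependence on $\varepsilon$. Their proof uses a KKL theorem on the slice. We apply the hypercontractive argument of [KKL88, Tal94] on the cube after a cutoff. The Gaussian smoothing in Lemma 9 follows Catoni and Giulini [CG17], who also fit a vector to directional estimates.

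### 1.4 Discussion

**Running time.** Proposition 12 is evidence of computational hardness above tolerance $\varepsilon/n^{3/4}$, but it concerns only low-degree polynomials. A reduction from a standard average-case problem remains open.

**The transition.** For $\eta=K\varepsilon\sqrt{\log n/n}$, Theorems 2 and 3 show that the exponent of $n$ in the sample complexity is below $2$ for every fixed $K$, and tends to $2$ as $K$ grows. We do not know its exact value.

## 2 Preliminaries

Expectations over $x$ are uniform unless stated otherwise. We identify a distribution $\mathcal D$ with its *density* $f=2^n\mathcal D$. For $\sigma\in\{\pm1\}^n$, put $f^\sigma(x)=f(\sigma_1x_1,\dots,\sigma_nx_n)$. Thus $f$ is unate when some $f^\sigma$ is monotone.

For functions we write $\langle f,g\rangle=\mathbb E[fg]$. For vectors, $v\cdot x$ and $|v|$ are the Euclidean inner product and norm. Define
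$$\mathrm{clip}_t(z)=\max(-t,\min(z,t)),\qquad \mathrm{soft}_t(z)=z-\mathrm{clip}_t(z).$$

### 2.1 Fourier Analysis and Slices

Let $\partial_if(x)=\frac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)$. If $f$ is unate then $\partial_if$ has constant sign. So for $j\ne i$,
$$|\mathbb E[fx_ix_j]|=|\mathbb E[x_j\partial_if]|\le|\mathbb E[\partial_if]|=|\mathbb E[fx_i]|.\tag{1}$$

The $(4/3,2)$-hypercontractive inequality [OD14, Chapter 9] states that $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$. Together with Hölder's inequality, it shows that a function $g$ supported on a set of measure $\lambda$ satisfies
$$\sum_{|S|\le d}\hat g(S)^2\le3^d\sqrt\lambda\,\|g\|_2^2.\tag{2}$$

Put $Z(x)=n^{-1/2}\sum_ix_i$ and $z_k=(2k-n)/\sqrt n$. If $f$ is monotone, its slice averages $a_k=\mathbb E[f\mid Z=z_k]$ are nondecreasing in $k$. For every odd function $\chi$,
$$\mathbb E[f\chi(Z)]=\sum_{k>n/2}\Pr[Z=z_k]\,\chi(z_k)\,(a_k-a_{n-k}).\tag{3}$$
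In particular, increasing $\chi$ on $[0,\infty)$ cannot decrease this expectation.

### 2.2 Divergences

We use $d_{\rm TV}\le\frac12\sqrt{d_{\chi^2}}$ and the Donsker–Varadhan inequality
$$\mathbb E_\rho[F]\le d_{\rm KL}(\rho,\rho_0)+\log\mathbb E_{\rho_0}[e^F].\tag{4}$$
If two distributions are $\eta$-close in total variation, their expectations of a $[-t,t]$-valued function differ by at most $2t\eta$.

## 3 Tolerant Testing of Uniformity

### 3.1 Upper Bound

#### 3.1.1 Warm-Up: Testing a Proposed Mean

The tester ends by checking a guess $u$ for the mean vector. Fix $\gamma=10^{-5}$.

**Lemma 7.** Let $\mathcal D$ have mean $\mu$, let $\alpha>0$, and suppose that
$$\big\|\mathbb E_{\mathcal D}[xx^\top]\big\|_F\le\gamma m\alpha^2.\tag{5}$$
Fix $u\in\mathbb R^n$. Let $\bar y,\bar z$ be the averages of two independent batches of $m$ samples, and put $Q=(\bar y-u)\cdot(\bar z-u)$. With probability at least $0.99$:

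- if $|\mu-u|\le\alpha/4$, then $Q<\alpha^2/4$;
- if $|\mu-u|\ge3\alpha/4$, then $Q\ge\alpha^2/4$.

*Proof.* Let $\Delta=\mu-u$ and let $\Sigma$ be the covariance matrix. Since $0\preceq\Sigma\preceq\mathbb E_{\mathcal D}[xx^\top]$, we have $\|\Sigma\|_F\le\gamma m\alpha^2$. Independence gives $\mathbb E Q=|\Delta|^2$ and
$$\operatorname{Var}Q=\frac{2\Delta^\top\Sigma\Delta}{m}+\frac{\|\Sigma\|_F^2}{m^2}\le2\gamma\alpha^2|\Delta|^2+\gamma^2\alpha^4.$$
An error requires a deviation of at least $3\alpha^2/16$ in the first case and $5|\Delta|^2/9$ in the second. Chebyshev's inequality finishes the proof. ∎

#### 3.1.2 Main Technical Lemma

The next lemma provides a signal that a small perturbation cannot erase. It is proved in Section 3.1.4.

**Lemma 8.** There is an absolute constant $c_0>0$ with the following property. If $f$ is a monotone density that is $\varepsilon$-far from uniform, and $\max_i\mathbb E[fx_i]\le\varepsilon n^{-1/3}$, then
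$$\mathbb E[f\,\mathrm{clip}_1(Z)]\ge3c_0\,\frac{\varepsilon\log n}{\sqrt n}.$$

We take $c=c_0/1000$ in Theorem 2 and set
$$\alpha=\frac{c_0\varepsilon\log n}{\sqrt n},\qquad t=\frac{\alpha}{1000\eta}\ge1,\qquad m=\left\lceil C\,\frac{\sqrt n+n\eta+ne^{-t^2/4}}{\alpha^2}\right\rceil,$$
where $C$ is a large absolute constant. Note that
$$\frac n{tm}=\frac{1000\,n\eta}{\alpha m}\le\frac{1000\,\alpha}{C}.\tag{6}$$

For a standard Gaussian $G$, define
$$\phi(z)=\mathbb E\,\mathrm{clip}_t(z+G),\qquad\tau(z)=z-\phi(z)=\mathbb E\,\mathrm{soft}_t(z+G).$$
Both functions are odd, and $|\phi|\le t$. Since $\phi'(z)=\Pr[|z+G|\le t]\in[0,1]$, we have $|\tau(z)|\le|z|$.

For $z\in[0,1]$ we also have $\phi'(z)\ge\Pr[-1\le G\le0]\ge1/3$. Hence $\phi\ge\frac13\mathrm{clip}_1$ on $[0,\infty)$. By (3), every $f$ as in Lemma 8 satisfies
$$\mathbb E[fZ]\ge\mathbb E[f\phi(Z)]\ge\alpha.\tag{7}$$

#### 3.1.3 Proof of Theorem 2

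> **Algorithm 1: Tolerant-Uniformity.** Each step uses fresh samples.
>
> 1. Draw $m$ samples. Reject if some coordinate has empirical mean larger than $2\kappa$ in absolute value, where $\kappa=\eta+\varepsilon/\sqrt n$.
> 2. Draw $x^{(1)},\dots,x^{(m)}$ and put $T(v)=\frac1m\sum_j\tau(v\cdot x^{(j)})$. Call $u\in\mathbb R^n$ a *fit* if $|T(v)-v\cdot u|\le\alpha/8$ for all $|v|\le1$. Reject if there is no fit. Otherwise choose any fit $u$.
> 3. Compute the statistic $Q$ of Lemma 7 for this $u$. Accept if $Q<\alpha^2/4$, and reject otherwise.

We first bound the tail averages of uniform samples in all directions.

**Lemma 9.** For independent $y^{(1)},\dots,y^{(m)}\sim\mathcal U$,
$$\mathbb E\sup_{|v|\le1}\Big|\frac1m\sum_j\tau(v\cdot y^{(j)})\Big|\le8\sqrt{\frac{ne^{-t^2/4}}m}+\frac{2n}{tm}.$$

*Proof.* Since $\tau$ is odd, the absolute value may be dropped. Fix $0<\lambda\le t/4$. For $\theta\in\mathbb R^n$ put
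$$\Lambda(\theta)=\log\mathbb E_y\,e^{\lambda\,\mathrm{soft}_t(\theta\cdot y)},\qquad F(\theta)=\lambda\sum_j\mathrm{soft}_t(\theta\cdot y^{(j)})-m\Lambda(\theta).$$

Let $\rho_v=N(v,I/n)$. For $|v|\le1$ we have $d_{\rm KL}(\rho_v,\rho_0)\le n/2$. For a fixed vertex $y$ and $\theta\sim\rho_v$, the variable $\theta\cdot y$ has law $N(v\cdot y,1)$. So (4) gives, for all $|v|\le1$,
$$\lambda\sum_j\tau(v\cdot y^{(j)})\le m\,\mathbb E_{\rho_v}\Lambda+\frac n2+\log\mathbb E_{\rho_0}e^F.$$
The last term does not depend on $v$. Its expectation over the sample is at most $0$, by Jensen's inequality and because $\mathbb E e^{F(\theta)}=1$ for each $\theta$.

The variable $X=v\cdot y+G$ is symmetric and satisfies $\mathbb E e^{sX}\le e^{s^2}$. Hence $\Pr[|X|>s]\le2e^{-s^2/4}$. Using $\log a\le a-1$ and $\sinh a\le ae^a$ for $a>0$,
$$\begin{aligned}\mathbb E_{\rho_v}\Lambda&\le\mathbb E\cosh(\lambda\,\mathrm{soft}_t X)-1=\int_0^\infty\lambda\sinh(\lambda s)\Pr[|X|>t+s]\,ds\\&\le2\lambda^2e^{-t^2/4}\int_0^\infty se^{-ts/4}\,ds\le32\lambda^2e^{-t^2/4}.\end{aligned}$$
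The expected supremum is therefore at most $32\lambda e^{-t^2/4}+n/(2\lambda m)$. Take $\lambda=\min\big\{t/4,\ \frac18\sqrt{ne^{t^2/4}/m}\big\}$. ∎

*Proof of Theorem 2.* The algorithm draws $4m$ samples, which is the claimed bound. Let $\mu$ be the mean of $\mathcal D$. Since $m\varepsilon^2/n=\Omega(\sqrt n/\log^2n)$, Hoeffding's inequality shows that with probability $1-o(1)$ every empirical mean in Step 1 is accurate to within $\varepsilon/\sqrt n$.

We will verify (5) through the condition
$$|\mathbb E_{\mathcal D}[x_ix_j]|\le7\kappa\quad\text{for all }i\ne j.\tag{8}$$
It bounds the Frobenius norm in (5) by $\sqrt n+7\kappa n\le8(\sqrt n+n\eta)$, which suffices when $C$ is large.

**Completeness.** Suppose $d_{\rm TV}(\mathcal D,\mathcal U)\le\eta$. Then $|\mu_i|\le2\eta$, so Step 1 passes with probability $1-o(1)$. Condition (8) also holds.

Couple each $x^{(j)}$ with a uniform $y^{(j)}$ so that $\Pr[x^{(j)}\ne y^{(j)}]\le\eta$, independently over $j$. Since $\tau(z)=z-\phi(z)$,
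$$\begin{aligned}T(v)-v\cdot\mu={}&\frac1m\sum_j\tau(v\cdot y^{(j)})+v\cdot\Big(\frac1m\sum_j(x^{(j)}-y^{(j)})-\mu\Big)\\&-\frac1m\sum_j\big(\phi(v\cdot x^{(j)})-\phi(v\cdot y^{(j)})\big).\end{aligned}$$
Lemma 9 controls the first term. The vector in the second term is centered and has expected squared norm at most $4n\eta/m$. The third term is bounded in absolute value by $2t$ times the fraction of $j$ with $x^{(j)}\ne y^{(j)}$. By (6) and the choice of $m$,
$$\mathbb E\sup_{|v|\le1}|T(v)-v\cdot\mu|\le8\sqrt{\frac{ne^{-t^2/4}}m}+\frac{2n}{tm}+2\sqrt{\frac{n\eta}m}+2t\eta\le\frac\alpha{400}.$$

By Markov's inequality, $\mu$ is a fit with probability at least $0.98$. In that case every fit $u$ has $|u-\mu|\le\alpha/4$, and Step 3 accepts with probability at least $0.99$.

**Soundness.** Suppose $\mathcal D$ is $\eta$-close to a unate $\mathcal D_0$ that is $\varepsilon$-far from uniform. If some $|\mu_i|$ exceeds $3\kappa$, then Step 1 rejects with probability $1-o(1)$.

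Otherwise, every coordinate mean of $\mathcal D_0$ is at most $5\kappa\le\varepsilon n^{-1/3}$ in absolute value. Applying (1) to $\mathcal D_0$ and passing to $\mathcal D$ gives (8).

Choose $\sigma$ so that $\mathcal D_0^\sigma$ is monotone, and put $v=\sigma/\sqrt n$. By (7),
$$\mathbb E_{\mathcal D}\,\phi(v\cdot x)\ge\alpha-2t\eta\ge\tfrac{15}{16}\alpha.$$
By (5) and $|\tau(z)|\le|z|$, the variance of $T(v)$ is at most $\gamma\alpha^2$. So $|T(v)-\mathbb E_{\mathcal D}\tau(v\cdot x)|\le\alpha/16$ with probability at least $0.99$. On this event, every fit $u$ satisfies
$$v\cdot(\mu-u)=\mathbb E_{\mathcal D}\,\phi(v\cdot x)+\big(\mathbb E_{\mathcal D}\,\tau(v\cdot x)-v\cdot u\big)\ge\tfrac{15}{16}\alpha-\tfrac1{16}\alpha-\tfrac18\alpha=\tfrac34\alpha.$$
Thus either Step 2 rejects, or Step 3 rejects with probability at least $0.99$.

**Linear time.** If $\eta\le\varepsilon/n$, skip Step 2 and use $u=0$. The means of two $\eta$-close distributions are within distance $2\eta\sqrt n\le\alpha/4$ of each other. So $|\mu|\le\alpha/4$ in the completeness case. In the soundness case with all $|\mu_i|\le3\kappa$, (7) gives $|\mu|\ge3\alpha/4$. Lemma 7 applies as before, and the running time is $O(nm)$.

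**Quadratic time.** Suppose $\eta\le\varepsilon/n^{3/4}$ and $\varepsilon\ge n^{-\log n}$. Then $t\ge cn^{1/4}\log n$, while $\log m$ and $\log(1/\alpha)$ are $O(\log^2n)$. Implement Step 2 as follows. In time $O(nm^2)$, compute
$$J=\{j:\ |x^{(j)}\cdot x^{(k)}|>t^2/4\text{ for some }k\ne j\}.$$
Reject if $t|J|>\alpha m/16$. Otherwise set $u=\frac1m\sum_{j\in J}x^{(j)}$.

We claim that this $u$ is always a fit. For $|v|\le1$,
$$T(v)-v\cdot u=\frac1m\sum_{j\notin J}\tau(v\cdot x^{(j)})-\frac1m\sum_{j\in J}\phi(v\cdot x^{(j)}).$$
The second term is at most $\alpha/16$ in absolute value. For the first, note that
$$|\tau(z)|\le(|z|-t/2)_++\mathbb E(|G|-t/2)_+\le(|z|-t/2)_++e^{-t^2/8}.$$
For any set $S$ of $k$ indices outside $J$, and a suitable choice of signs,
$$\sum_{j\in S}|v\cdot x^{(j)}|\le\Big|\sum_{j\in S}\pm x^{(j)}\Big|\le\sqrt{kn+k^2t^2/4}\le\frac{kt}2+\frac nt.$$
Hence $\sum_{j\notin J}(|v\cdot x^{(j)}|-t/2)_+\le n/t$. By (6), the first term is at most $n/(tm)+e^{-t^2/8}\le\alpha/16$ in absolute value. This proves the claim.

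It remains to bound the chance of the new rejection in the completeness case. In the coupling above, $y^{(j)}$ is independent of $x^{(k)}$ for $j\ne k$. So $|y^{(j)}\cdot x^{(k)}|\le t^2/4$ for all $j\ne k$, except with probability $2m^2e^{-t^4/(32n)}=o(1)$. On this event $J\subseteq\{j:x^{(j)}\ne y^{(j)}\}$. By Markov's inequality, the new rejection has probability at most $16t\eta/\alpha+o(1)<0.02$. The total error stays below $1/10$. ∎

#### 3.1.4 Proof of Lemma 8

We first treat sets. Write $\omega(A)=\min\{\mathcal U(A),1-\mathcal U(A)\}$.

**Lemma 10.** If $A\subseteq\{\pm1\}^n$ is upward closed and $\max_i\mathbb E[1_Ax_i]\le n^{-1/8}$, then
$$\mathbb E[1_A\,\mathrm{clip}_1(Z)]=\Omega\big(\omega(A)\log n/\sqrt n\big).$$

*Proof.* The set $\{x:-x\notin A\}$ is upward closed, has measure $1-\mathcal U(A)$, and has the same correlation as $A$ with every odd function. So we may assume $\omega:=\mathcal U(A)\le1/2$. Let $F=1_A$, with slice averages $a_k$.

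**Case 1: $\Pr[x\in A,\ |Z|\le6]<\omega/4$.** Since the $a_k$ are nondecreasing,
$$\Pr[x\in A,\ Z<-6]\le\omega\Pr[Z<-6]\le\omega/8.$$
So $\Pr[x\in A,\ Z>6]\ge5\omega/8$, and $\mathbb E[F\,\mathrm{clip}_1(Z)]\ge\omega/4$.

**Case 2: $\Pr[x\in A,\ |Z|\le6]\ge\omega/4$.** Let $\psi$ equal $1$ on $[-6,6]$, vanish outside $[-12,12]$, and be linear in between. Put $H=\psi(Z)F$. Its support has measure at most $1/2$, so Cauchy–Schwarz gives
$$\operatorname{Var}H\ge\tfrac12\mathbb E H^2\ge\omega/8.$$

With $x^\pm=x^{i\to\pm1}$, write $\partial_iH=g_i+h_i$, where
$$g_i(x)=\psi(Z(x^+))\,\partial_iF(x),\qquad h_i(x)=\tfrac12\big(\psi(Z(x^+))-\psi(Z(x^-))\big)F(x^-).$$
Since $|h_i(x)|\le F(x)/(6\sqrt n)$, we have $\sum_i\|h_i\|_2^2\le\omega/36$.

Define the norm $\|g\|_*^2=\sum_S\hat g(S)^2/(|S|+1)$. Then $\|g\|_*\le\|g\|_2$ and $\operatorname{Var}H=\sum_i\|\partial_iH\|_*^2$. The support of $g_i$ has measure at most $2\mathbb E[Fx_i]\le2n^{-1/8}$. Applying (2) with $d=(\log n)/32$ gives
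$$\|g_i\|_*^2\le\big(3^d\sqrt2\,n^{-1/16}+1/d\big)\|g_i\|_2^2\le\frac{33}{\log n}\|g_i\|_2^2.$$
Therefore
$$\frac\omega8\le\frac{66}{\log n}\sum_i\|g_i\|_2^2+\frac\omega{18},\qquad\text{so}\qquad\sum_i\|g_i\|_2^2=\Omega(\omega\log n).$$

Exactly $k\binom nk(a_k-a_{k-1})$ edges between slices $k-1$ and $k$ cross the boundary of $A$. Put $\Gamma=\sum_{k:|z_k|\le12}(a_k-a_{k-1})$. Using $\binom nk\le2^n/\sqrt n$,
$$\sum_i\|g_i\|_2^2\le\frac{2^{1-n}}4\sum_{k:|z_k|\le12}k\binom nk(a_k-a_{k-1})\le\frac{\sqrt n}2\,\Gamma.$$
Hence $\Gamma=\Omega(\omega\log n/\sqrt n)$.

Whenever $z_k>12$, we have $a_k-a_{n-k}\ge\Gamma$. So (3) gives $\mathbb E[F\,\mathrm{clip}_1(Z)]\ge\Pr[Z>12]\,\Gamma$. By the central limit theorem, $\Pr[Z>12]=\Omega(1)$. ∎

*Proof of Lemma 8.* For $s\ge0$ let $A_s=\{f>s\}$. These sets are upward closed, and $f=\int_0^\infty1_{A_s}\,ds$. If $b$ is a median of $f$, then
$$\int_0^\infty\omega(A_s)\,ds=\mathbb E|f-b|\ge\tfrac12\mathbb E|f-1|\ge\varepsilon.$$

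Put $\lambda=n^{-1/8}$ and $\theta=\varepsilon n^{-1/3}$. Let $B$ be the set of levels $s$ with $\max_i\mathbb E[1_{A_s}x_i]>\lambda$. We show that $B$ has small Lebesgue measure.

Let $h=2\theta/\lambda$. For $s'\in[s,s+h]$,
$$\mathbb E[1_{A_s}x_i]\le\mathbb E[1_{A_{s'}}x_i]+\Pr[s<f\le s+h].$$
The quantities $\mathbb E[1_{A_{s'}}x_i]$ are nonnegative, and their integral over all $s'\ge0$ is at most $\theta$. Averaging over $s'\in[s,s+h]$ gives, for every $i$,
$$\mathbb E[1_{A_s}x_i]\le\lambda/2+\Pr[s<f\le s+h].$$
So the last probability exceeds $\lambda/2$ for every $s\in B$. Its integral over $s$ is at most $h$. Hence $|B|\le2h/\lambda=4\varepsilon n^{-1/12}\le\varepsilon$.

Since $\omega(A_s)\le1/2$, it follows that $\int_{s\notin B}\omega(A_s)\,ds\ge\varepsilon/2$. Integrate Lemma 10 over $s\notin B$. By (3), the levels in $B$ contribute nonnegatively. ∎

### 3.2 Lower Bounds

#### 3.2.1 Useful Preliminaries

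Throughout this section $\beta=2\varepsilon\le2/5$. Fix an integer $2\le w\le\sqrt n$.

For a set $S\subseteq[n]$ of size $w$, let $g_S(x)=\prod_{i\in S}(1+x_i)$, the density of a subcube. Let $R=2^{w-2}$, draw independent uniform $w$-sets $S_1,\dots,S_R$, and put
$$\mathbf g=\frac1R\sum_{j=1}^Rg_{S_j},\qquad\bar g=\mathbb E_S\,g_S.$$
Both are monotone densities. The support of $\mathbf g$ has measure at most $1/4$. So every outcome satisfies
$$d_{\rm TV}(1-\beta+\beta\mathbf g,\ \mathcal U)\ge3\beta/4.\tag{9}$$

Every Fourier coefficient of $\bar g$ at level $\ell$ equals $\gamma_\ell=\binom w\ell/\binom n\ell\le(w/n)^\ell$. We also have $\langle g_S,g_{S'}\rangle=2^{|S\cap S'|}$. For fixed $S$ and $z\ge0$,
$$\mathbb E_{S'}(1+z)^{|S\cap S'|}=\sum_\ell\binom w\ell z^\ell\gamma_\ell\le e^{zw^2/n}.\tag{10}$$

The next lemma replaces the birthday argument of [RS09]. Its quadratic dependence on $\beta$ lets the lower bounds hold for arbitrarily small $\varepsilon$.

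**Lemma 11.** Let $h\ge1/2$ be a function with $\mathbb E h=1-\beta$. For every $m$,
$$d_{\rm TV}\big(\mathbb E_{\mathbf g}(h+\beta\mathbf g)^{\otimes m},\ (h+\beta\bar g)^{\otimes m}\big)\le320\,m\beta^2/2^w.$$

*Proof.* Assume that the right side is at most $1$. Replace the terms $g_{S_j}$ by $\bar g$ one at a time, conditioning on the other sets. One step compares $p^{\otimes m}$ with $\mathbb E_S\big(p+\frac\beta R(g_S-\bar g)\big)^{\otimes m}$, for a fixed density $p\ge1/2$.

The $\chi^2$-divergence of the second law from the first is $\mathbb E_{S,S'}(1+X)^m-1$, where $S,S'$ are independent and
$$X=\frac{\beta^2}{R^2}\,\mathbb E_x\frac{(g_S-\bar g)(g_{S'}-\bar g)}p.$$
Here $X\ge-1$ and $\mathbb E X=0$. By (10),
$$|X|\le\frac{2\beta^2}{R^2}\langle g_S+\bar g,\,g_{S'}+\bar g\rangle\le\frac{2\beta^2}{R^2}\big(2^{|S\cap S'|}+3e\big)\le\frac{20\beta^2}{R^2}\,2^{|S\cap S'|}.$$
In particular $m|X|\le1$, so $(1+X)^m\le1+mX+m^2X^2$. By (10) again, the divergence is at most $400e^3m^2\beta^4/R^4$. One step therefore costs at most $45m\beta^2/R^2$ in total variation. Sum over the $R$ steps. ∎

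#### 3.2.2 Proof of Theorem 4

Take $w=\lfloor\eta\sqrt n/(2\varepsilon)\rfloor$ and $h=1-\beta$. By (10), $\|\bar g-1\|_2^2\le e^{w^2/n}-1\le2w^2/n$. So the monotone density $h+\beta\bar g$ is within $\sqrt2\,\varepsilon w/\sqrt n\le\eta$ of uniform.

By (9), the monotone density $h+\beta\mathbf g$ is always $\varepsilon$-far from uniform. A weak tester separates the two laws in Lemma 11 with advantage at least $4/5$. Hence it draws $\Omega(2^w/\varepsilon^2)$ samples. ∎

#### 3.2.3 Proof of Theorem 3

Implied constants in this proof may depend on $\delta$.

**The instances.** Set
$$w=\lceil2\log_2n\rceil,\qquad k=\lceil36/\delta\rceil,\qquad\theta=\sqrt{\frac{\delta\log n}{2n}},\qquad\zeta=\frac w{n\theta}.$$
For $|a|\le1$, let $\pi_a(x)=\prod_i(1+ax_i)$ be the product density with bias $a$. Choose real numbers $b_1,\dots,b_k$ with
$$\sum_{j=1}^kb_j(j/k)^\ell=\gamma_\ell/\theta^\ell\qquad(1\le\ell\le k).$$
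This Vandermonde system is invertible, and its matrix depends only on $k$. Its right sides lie in $[0,\zeta]$, since $\gamma_\ell/\theta^\ell\le\zeta^\ell$. Thus
$$A:=\zeta+\sum_j|b_j|=O\big(\sqrt{\log n/n}\big).$$

Write $b_j^\pm$ for the positive and negative parts of $b_j$, and define
$$p=1+\beta\sum_jb_j^+(\pi_{j\theta/k}-1),\qquad q=1+\beta(\bar g-1)+\beta\sum_jb_j^-(\pi_{j\theta/k}-1).$$
Let $\mathbf q$ be $q$ with $\bar g$ replaced by $\mathbf g$. For large $n$ we have $A\le1/4$, so all three are convex combinations of monotone densities.

The density $p$ is within $\beta A$ of uniform, and $\beta A\le\eta$ for a suitable $C_\delta$. By (9), $\mathbf q$ is at distance at least $3\beta/4-\beta A\ge\varepsilon$ from uniform. A weak tester must therefore accept every $p^\sigma$ and reject every $\mathbf q^\sigma$.

Let $s=\lceil\varepsilon^{-2}\rceil$, $N=\lceil n^{2-\delta}\rceil$ and $m=Ns$. By Lemma 11, replacing $\mathbf q$ by $q$ changes the law of $m$ samples by $O(n^{-\delta})$. It remains to prove that, for uniformly random $\sigma$,
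$$d_{\rm TV}\big(\mathbb E_\sigma(p^\sigma)^{\otimes m},\ \mathbb E_\sigma(q^\sigma)^{\otimes m}\big)=o(1).\tag{11}$$

Both $p$ and $q$ are symmetric functions. Let $p_\ell,q_\ell$ be their Fourier coefficients at level $\ell$. By construction,
$$p_\ell=q_\ell\ \ (\ell\le k),\qquad0\le p_\ell,q_\ell\le\beta A\theta^\ell\ \ (\ell\ge1).\tag{12}$$
Since $(1+\theta^2)^n\le n^{\delta/2}$, both $\|p\|_2^2$ and $\|q\|_2^2$ are at most $1+V$, where $V=\beta^2A^2n^{\delta/2}$. Note that $sV\le1$ and $mV=O(n^{1-\delta/2}\log n)$.

**The hybrids.** Divide the samples into $N$ blocks of size $s$, and switch the blocks from $p^\sigma$ to $q^\sigma$ one at a time. Fix one switch, and let $Y$ be the samples in the other blocks. The pair $(\sigma,Y)$ has the same law before and after the switch.

Put $W_\sigma=(p^\sigma)^{\otimes s}-(q^\sigma)^{\otimes s}$. Given $Y$, let $\sigma'$ be an independent draw from the conditional law of $\sigma$. The switch changes the joint law of the samples, in total variation, by
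$$\tfrac12\,\mathbb E_Y\big\|\mathbb E[W_\sigma\mid Y]\big\|_1\le\tfrac12\sqrt{\mathbb E\langle W_\sigma,W_{\sigma'}\rangle}.\tag{13}$$
We show that the expectation on the right is $O(n^{-6})$. Summing over the $N$ switches then proves (11).

**The overlap is small.** Let $r=n^{-\delta/5}$, and let $E$ be the event $|\sigma\cdot\sigma'|>rn$. Consider a reference experiment in which $\sigma$ and $Y$ are independent and uniform, and $\sigma'$ is generated from $Y$ by the same rule as above. There $\sigma$ is independent of $\sigma'$, so $E$ has probability at most $2e^{-r^2n/2}$.

The density of the true experiment with respect to the reference one is the likelihood of $Y$ given $\sigma$. Its second moment is at most $(1+V)^m$. By Cauchy–Schwarz, in the true experiment
$$\Pr[E]\le\big(2e^{mV-r^2n/2}\big)^{1/2}\le e^{-\sqrt n}.$$

**Small overlap hides the high levels.** Let $y_i=\sigma_i\sigma_i'$, and let $K_\ell$ be the coefficient of $z^\ell$ in $\prod_i(1+zy_i)$. For $f,f'\in\{p,q\}$,
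$$\langle f^\sigma,f'^{\sigma'}\rangle=\sum_\ell f_\ell f'_\ell K_\ell\in[0,1+V].\tag{14}$$

For complex $z$ we have $|1+zy_i|^2\le\exp(2y_i\operatorname{Re}z+|z|^2)$. Outside $E$, the product $\prod_i(1+zy_i)$ therefore has modulus at most $e^{3/2}$ on the circle $|z|=1/(rn)$. Cauchy's estimate gives $|K_\ell|\le e^{3/2}(rn)^\ell$.

For large $n$ we have $\theta^2rn\le n^{-\delta/6}\le1/2$. By (12), the terms with $\ell>k$ in (14) then have total absolute value at most
$$e^{3/2}\beta^2\sum_{\ell>k}(\theta^2rn)^\ell\le9\beta^2n^{-6}.$$
The terms with $\ell\le k$ are the same for all four choices of $f,f'$. So outside $E$, the four inner products differ by at most $18\beta^2n^{-6}$.

Finally,
$$\langle W_\sigma,W_{\sigma'}\rangle=\langle p^\sigma,p^{\sigma'}\rangle^s-\langle p^\sigma,q^{\sigma'}\rangle^s-\langle q^\sigma,p^{\sigma'}\rangle^s+\langle q^\sigma,q^{\sigma'}\rangle^s.$$
On $[0,1+V]$, the function $a\mapsto a^s$ is bounded by $e$ and is $es$-Lipschitz. Since $s\beta^2\le8$, this expression is $O(n^{-6})$ outside $E$, and it is at most $2e$ on $E$. Its expectation is thus $O(n^{-6})$, as required in (13). ∎

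#### 3.2.4 A Bound for Low-Degree Polynomials

**Proposition 12.** Fix $\delta\in(0,1/4)$. Let $\varepsilon\le1/5$, $\eta=\varepsilon n^{\delta-3/4}$ and $m\le n^{3/2+\delta}/\varepsilon^2$. There is a law $L$ on $m$-tuples of samples with the following properties.

1. $L$ is $o(1)$-close in total variation to a mixture of laws $\mathcal D^{\otimes m}$, where an $(\eta,\varepsilon)$-tester must reject each $\mathcal D$.
2. Every polynomial $P$ of degree at most $n^{\delta/5}$ in the $mn$ sample bits satisfies
$$|\mathbb E_LP-\mathbb E_{\mathcal U^{\otimes m}}P|\le o(1)\sqrt{\operatorname{Var}_{\mathcal U^{\otimes m}}P}.$$

*Proof.* Let $w=\lceil2\log_2n\rceil$ and $\theta=\beta w/(n\eta)=2wn^{-1/4-\delta}$. Define
$$q=1+\beta(\bar g-1)+\eta(\pi_{-\theta}-1),\qquad L=\mathbb E_\sigma(q^\sigma)^{\otimes m}.$$
Replacing $\bar g$ by $\mathbf g$ gives a density within $\eta$ of the monotone density in (9). So Lemma 11 proves the first property.

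The Fourier coefficients of $q$ satisfy $q_1=0$ and $|q_\ell|\le2\eta\theta^\ell$ for $\ell\ge2$. Index the Fourier coefficients of the density $L$ by $m\times n$ zero-one matrices. A coefficient vanishes unless every column has even weight and no row has weight one.

Such a matrix with $d$ ones has $r\le d/2$ nonzero rows and at most $d/2$ nonzero columns. For given $d$ and $r$ there are at most $m^rn^{d/2}d^{2d}$ of them, and each has squared coefficient at most $(4\eta^2)^r\theta^{2d}$. We have $4m\eta^2\le4n^{3\delta}$ and $n\theta^4=16w^4n^{-4\delta}$. So the Fourier weight of $L$ in degrees $1$ through $n^{\delta/5}$ is at most
$$\sum_{d\ge2}d\,\big(64w^4n^{-\delta/5}\big)^{d/2}=o(1).$$
The second property follows by Cauchy–Schwarz. ∎
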